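# REMOVING THE LOGARITHM FROM THE BOOTSTRAP APPROXIMATION OF THE EMPIRICAL PROCESS FOR SMOOTH POSITIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Neither the Brownian bridge nor Efron's bootstrap can be coupled with the empirical process of a continuous distribution at a uniform distance of smaller order than $n^{-1/2}\log n$. We show that smoothing can remove the logarithm. Consider a compact interval around which the density is positive and Hölder of order $\beta>1/2$. There, conditionally on the data and with probability tending to one, a suitable smoothed bootstrap attains the distance $(1+o(1))n^{-1/2}$, which is the contribution of a single observation.

In the minimax sense over Hölder balls this result is sharp in three ways. No continuous resampling distribution lowers the constant 1. If $\beta\le1/2$, no estimator of the sampling law attains a fixed multiple of $n^{-1/2}$ with probability tending to one. If $\beta>1/2$, the smallest possible exceptional probability is $n^{-(2\beta-1)/(4\beta+2)+o(1)}$. The main tool is a coupling of two empirical processes that uses no Gaussian approximation.

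*Some key words:* Coupling; Distribution function estimator; Empirical process; Minimax; Smoothed bootstrap; Strong approximation; Variable bandwidth

*AMS Subject classification:* Primary 62G09, Secondary 60F17, 62G30

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from a continuous distribution function (df) $F$, with empirical df $F_n$. Efron's bootstrap resamples from $F_n$. The smoothed bootstrap resamples from a smooth estimator, such as

$$\widehat F_{n,h,g}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\,\widehat f_g^{\,1/2}(X_i)\Big),\qquad \widehat f_g(x)=\frac1{ng}\sum_{i=1}^nk\Big(\frac{x-X_i}{g}\Big),\tag{1.1}$$

where $K$ is a df with symmetric density $k$. This estimator follows the square root law of Abramson (1982). Janssen, Swanepoel & Veraverbeke (2007) proposed it as a better resampling distribution. They assessed it by its mean integrated squared error, in which smoothing gains only a second-order term. This leaves open how much the bootstrap itself can gain from a better df estimator.

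We study that question for the empirical process. For a df $G$ and an interval $J$, let $\mathcal L_n(G)$ be the law of

$$Z(x)=\sum_{i=1}^n\{1(Y_i\le x)-G(x)\},\qquad x\in J,\tag{1.2}$$

where $Y_1,\ldots,Y_n$ is a random sample from $G$. We omit the usual factor $n^{-1/2}$, so that distances are counted in observations. For two laws on right-continuous paths with left limits, put

$$\pi_r(\mathcal L,\mathcal L')=\inf P\Big(\sup_{x\in J}|Z(x)-Z'(x)|>r\Big),\tag{1.3}$$

the infimum being over all couplings of $Z\sim\mathcal L$ and $Z'\sim\mathcal L'$. The bootstrap based on an estimator $\widehat G$ is accurate to within $r$ observations when $\pi_r(\mathcal L_n(\widehat G),\mathcal L_n(F))$ is small. The data are held fixed in this coupling.

The benchmark is $r$ of order $\log n$. Komlós, Major & Tusnády (1975) obtained this order for the approximation of $Z$ by a rescaled Brownian bridge, for which it cannot be improved. Bickel & Freedman (1981) proved consistency of Efron's bootstrap for the empirical process, and Csörgő, Horváth & Kokoszka (2000) approximated the bootstrapped process by Brownian bridges at the Komlós–Major–Tusnády rate. Any comparison of two empirical processes through a Brownian bridge inherits the logarithm. The effect of smoothing on individual functionals was studied by Silverman & Young (1987) and Hall, DiCiccio & Romano (1989). The latter found a second-order effect for smooth functions of means, and a faster rate for the variance of a quantile.

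We prove that, where the density is positive and sufficiently smooth, smoothing reduces $r$ from order $\log n$ to $1+o(1)$. We know of no earlier bootstrap approximation of the empirical process, over a nonparametric class, with $r=o(\log n)$. Section 2 contains the coupling inequality and the matching lower bounds. Section 3 deals with bandwidths and shows that (1.1), with its normal reference bandwidth, attains $r=1+o(1)$. Section 4 draws a consequence for bootstrap distributions, and Section 5 contains the proofs.

## 2. COUPLING INEQUALITY AND OPTIMALITY

Throughout, $\bar r_n=1+1/\log n$. The first theorem concerns two fixed distributions and requires no smoothness.

**Theorem 1.** *Let $J=\mathbb R$, $n\ge2$ and $\eta\ge n^{-1/2}$. Let $F$ be continuous and let $G\ll F$ satisfy $|dG/dF-1|\le\eta$. Then, for an absolute constant $C$,*

$$\pi_{\bar r_n}(\mathcal L_n(G),\mathcal L_n(F))\le C\,n^{1/2}\eta^2\log^2n.\tag{2.1}$$

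**Corollary 1.** *Let $J=[a,b]$. Let $F$ be continuous, with a density $f\ge c_0>0$ on $J$ and with $F(a)\ge c_0$ and $1-F(b)\ge c_0$. For a df $G$ that is absolutely continuous on $J$, put*

$$e(G)=|G(a)-F(a)|+\sup_J|G'-f|.$$

*Then, with $C$ depending only on $c_0$ and $b-a$,*

$$\pi_{\bar r_n}(\mathcal L_n(G),\mathcal L_n(F))\le C\{n^{1/2}e(G)^2+n^{-1/2}\}\log^2n.\tag{2.2}$$

In this setting every df estimator with $e(\widehat G)=o_P(n^{-1/4}/\log n)$ gives a bootstrap that is accurate to within $1+o(1)$ observations.

**Remark 1.** Samples from $F$ and $G$ may have to differ in about $n\eta$ points. If these points are placed independently, their count fluctuates by about $(n\eta)^{1/2}$. Our coupling makes the difference of the two counts follow its mean almost exactly, while each sample remains a random sample. It rests on an identity between two Markov generators, (5.1) below. The passage from such an identity to a coupling is due to Diaconis & Fill (1990); see also Rogers & Pitman (1981).

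For comparison we record what happens without smoothing. The statement about the Brownian bridge is the classical optimality of the Komlós–Major–Tusnády rate, and the same argument covers Efron's bootstrap.

**Theorem 2.** *Let $F$ be continuous, let $J$ have positive probability, and let $r=(\log n)/13$. Then $E\,\pi_r(\mathcal L_n(F_n),\mathcal L_n(F))\to1$. The same holds with $\mathcal L_n(F_n)$ replaced by the law of $n^{1/2}B\circ F$, where $B$ is a Brownian bridge.*

We now turn to optimality. Take $J=[0,1]$ and fix $\beta>0$ and $L>3$. Let $\mathcal F_\beta$ be the class of densities $f$ that satisfy

**(C1)** On $[-1,2]$ we have $f\ge1/L$, and the Hölder norm of $f$ of order $\beta$ is at most $L$.

Define

$$\mathcal R_n(r)=\inf_{\widehat{\mathcal L}}\ \sup_{f\in\mathcal F_\beta}E\,\pi_r(\widehat{\mathcal L},\mathcal L_n(F)),\qquad \gamma=\frac{2\beta-1}{4\beta+2}.$$

The infimum is over all estimators of the law $\mathcal L_n(F)$ based on $X_1,\ldots,X_n$, whether or not they are bootstrap estimators. Expectations are outer where necessary.

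**Theorem 3.** *The following statements hold as $n\to\infty$.*

*(a) If $\beta>1/2$ and $\bar r_n\le r_n=o(\log n)$, then*

$$\mathcal R_n(r_n)=n^{-\gamma+o(1)}.$$

*The smoothed bootstrap based on (3.1) below has maximal risk $O(n^{-\gamma}\log^3n)$.*

*(b) If $\beta=1/2$, then $\liminf\mathcal R_n(r)>0$ for every fixed $r$.*

*(c) If $\beta<1/2$, then $\mathcal R_n(c\log n)\to1$ for some $c>0$.*

*(d) For every $\beta>0$, every fixed $r<1$ and every sequence of estimators $\widehat G$ that are continuous dfs,*

$$\sup_{f\in\mathcal F_\beta}E\,\pi_r(\mathcal L_n(\widehat G),\mathcal L_n(F))\to1.$$

**Remark 2.** By (a), allowing $o(\log n)$ observations instead of $1+o(1)$ does not improve the exponent. Part (a) also shows that (2.1) cannot be improved by a power of $n$ for any $\eta=n^{-\alpha}$ with $1/4<\alpha<1/2$. The threshold $\beta=1/2$ is the same as for the asymptotic equivalence of density estimation and Gaussian white noise (Nussbaum, 1996; Brown & Zhang, 1998), although we do not use that theory.

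## 3. BANDWIDTH SELECTION

Inequality (2.2) suggests tuning the resampling distribution for uniform accuracy of its density. Let $\widehat f$ be the kernel density estimator with bandwidth $(\log n/n)^{1/(2\beta+1)}$ and a compactly supported Lipschitz kernel whose moments of orders $1,\ldots,\lfloor\beta\rfloor$ vanish. On $J=[a,b]$ put

$$\widehat G(x)=F_n(a)+\int_a^x\widehat f(y)\,dy,\tag{3.1}$$

and continue $\widehat G$ to a continuous df. If this is impossible, let $\widehat G$ be any fixed continuous df. This is the estimator in Theorem 3(a).

A precise choice of bandwidth is not needed for an error of $1+o(1)$ observations. We show this for (1.1), without clipping and without conditions on the tails of $f$. Assume

**(C2)** The density $k$ is symmetric and twice continuously differentiable, $k(0)>0$, and $|k^{(j)}(u)|\le C(1+|u|)^{-6-j}$ for $j=0,1,2$.

**Theorem 4.** *Assume (C2). Let $F$ have a density that is positive and twice continuously differentiable in a neighborhood of the compact interval $J$. Let $h$ and $g$ be possibly data-dependent bandwidths such that $n^{1/7}h$ and its reciprocal are bounded in probability and $P(h^3\le g\le h)\to1$. Then*

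$$\pi_{\bar r_n}\big(\mathcal L_n(\widehat F_{n,h,g}),\mathcal L_n(F)\big)=O_P(n^{-1/14}\log^3n).$$

This covers the normal kernel with the selectors $\widehat h=0.479\,\widehat\sigma^{1/2}n^{-1/7}$ and $\widehat g=c\,\widehat h^{\alpha}$ of Janssen *et al.* (2007), provided $1<\alpha<3$ and the scale estimate $\widehat\sigma$ has a positive finite limit. We do not claim that the exponent $1/14$ is sharp for this estimator.

**Remark 3.** Bias reduction improves the bound on the exceptional probability. A fixed nonnegative kernel has uniform error of order $(\log n/n)^{2/5}$ for twice continuously differentiable $f$, and (2.2) then gives $n^{-3/10+o(1)}$. Giné & Sang (2010, Theorem 1) consider a clipped square root estimator and densities with four bounded, uniformly continuous derivatives. They prove the almost sure uniform rate $(\log n/n)^{4/9}$ on bounded sets where $f$ stays above the clipping level. For $J$ in such a set, their estimator in (3.1) gives $O(n^{-7/18}\log^3n)$ almost surely. The exponent $7/18$ is the minimax exponent $\gamma$ for $\beta=4$.

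## 4. ILLUSTRATION: BOOTSTRAP DISTRIBUTIONS OF LIPSCHITZ STATISTICS

The resampling scheme of Janssen *et al.* (2007) is used unchanged:

1. Draw $X_1^*,\ldots,X_n^*$ from $F_n$ and, independently, $\varepsilon_1,\ldots,\varepsilon_n$ from $K$.
2. Put $Y_i=X_i^*+h\varepsilon_i/\widehat f_g^{\,1/2}(X_i^*)$.
3. Form the process $Z^*$ in (1.2) with $G=\widehat F_{n,h,g}$.

Let $S$ be a measurable functional with $|S(z)-S(z')|\le\sup_J|z-z'|$. Let $H_S$ be the df of $S(Z)$ under $F$, and let $H_S^*$ be the df of $S(Z^*)$ given the data. Under the conditions of Theorem 4 there is a single sequence $\delta_n=O_P(n^{-1/14}\log^3n)$ such that

$$H_S(t-\bar r_n)-\delta_n\le H_S^*(t)\le H_S(t+\bar r_n)+\delta_n\qquad\text{for all }t\text{ and all such }S.\tag{4.1}$$

The functional may depend on $n$. Thus (4.1) applies, up to a factor 2, to oscillation moduli and to maxima of increments of $Z$ over windows of any length. The proof of Theorem 2 exhibits such a statistic whose distribution Efron's bootstrap displaces by a multiple of $\log n$. For one fixed statistic such as Kolmogorov's, (4.1) is not meant to improve existing coverage bounds, since the bound on $\delta_n$ is larger than $n^{-1/2}$.

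## 5. PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 5.1 A coupling of two counting processes

**Lemma 1.** *Let $M$ be a positive integer. Let $b(t,v)$, $0\le t\le T$, $v\in M^{-1}\mathbb Z$, be measurable with $M|b|\le1/2$. There are right-continuous processes $N,N',V$, starting from zero, with the following properties.*

*(i) $N$ is a Poisson process of rate one.*

*(ii) In the filtration generated by $(N',V)$, the process $N'$ is a counting process with intensity $1+b(t,V(t-))$. In the same filtration $W(t)=V(t)-\int_0^tb(u,V(u))\,du$ is a martingale with jumps $\pm1/M$ and $d\langle W\rangle=M^{-1}|b|\,dt$.*

*(iii) $|N'-N-V|\le1$ on $[0,T]$, and $P(N(T)\ne N'(T))=E\min(|V(T)|,1)$.*

*Proof.* We define $\omega=(N',V)$ as a Markov jump process. At time $t$ let $b=b(t,V)$ and $\sigma=\operatorname{sign}b$. Write

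$$y=N'-V=i+s,$$

where $i$ is an integer, $0<s\le1$ if $b>0$, and $0\le s<1$ if $b\le0$. Let $\omega$ have the increments

$$(1,0),\qquad(1,\sigma/M),\qquad(0,\sigma/M)$$

at the respective rates

$$1+b-M|b|s,\qquad M|b|s,\qquad M|b|(1-s).$$

These rates are bounded and nonnegative, and they give (ii).

For a bounded function $\phi$ on $\mathbb Z$, let $\bar\phi$ be its piecewise linear interpolation and put $\nabla_i=\phi(i+1)-\phi(i)$. Then

$$\bar\phi(y+1)-\bar\phi(y)=(1-s)\nabla_i+s\nabla_{i+1}.$$

Since $s$ is a multiple of $1/M$, our convention ensures that $y-\sigma/M\in[i,i+1]$. The generator of $\omega$, applied to $\bar\phi(y)$, therefore equals

$$(1+b)\{\bar\phi(y+1)-\bar\phi(y)\}-bs\nabla_{i+1}-b(1-s)\nabla_i=\bar\phi(y+1)-\bar\phi(y).\tag{5.1}$$

The right side is the interpolation of $\phi(\cdot+1)-\phi$, whatever the value of $b$.

Let $\Lambda(\omega,\cdot)$ put masses $1-s$ and $s$ at $i$ and $i+1$, so that $\Lambda\phi(\omega)=\bar\phi(y)$. This kernel depends only on $y$. Let $P_t$ be the semigroup of the rate one Poisson process and let $Q_{t,t'}$ be the transition kernel of $\omega$. By (5.1) and Dynkin's formula, $(\Lambda P_{t'-t}\phi)(\omega(t))$ is a martingale for $t\le t'$. Hence

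$$Q_{t,t'}\Lambda=\Lambda P_{t'-t}.\tag{5.2}$$

We first couple $\omega$ and $N$ on a grid $0=t_0<t_1<\cdots$ ending at $T$. Suppose that, given $\omega(t_0),\ldots,\omega(t_j)$, the variable $N(t_j)$ has law $\Lambda(\omega(t_j),\cdot)$. This holds for $j=0$. Add an independent Poisson increment to obtain $N(t_{j+1})$. By (5.2) its conditional law is $(Q\Lambda)(\omega(t_j),\cdot)$, where $Q=Q_{t_j,t_{j+1}}$. Now choose $\omega(t_{j+1})=w$ with probability

$$\frac{Q(\omega(t_j),w)\,\Lambda(w,N(t_{j+1}))}{(Q\Lambda)(\omega(t_j),N(t_{j+1}))}.$$

Given $\omega(t_0),\ldots,\omega(t_j)$, the new pair takes the value $(w,l)$ with probability $Q(\omega(t_j),w)\Lambda(w,l)$. So both processes have the correct transitions, and the induction continues.

Fill in both paths between the grid points according to their own conditional laws, and refine the grid dyadically. The resulting couplings have fixed marginals on the Skorokhod space, so a subsequence converges weakly. Neither process has a fixed time of discontinuity. In the limit, therefore, $N(t)$ has conditional law $\Lambda(\omega(t),\cdot)$ given $\omega(t)$ at every dyadic multiple $t$ of $T$. Together with right-continuity this gives (iii). ∎

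### 5.2 Proof of Theorem 1 and Corollary 1

Put $\ell=\log n$. We may assume that $n$ is large and that $n^{1/2}\eta^2\ell^2\le1$. By the quantile transformation we may take $F$ uniform on $[0,1]$. Then $G$ has density $1+\delta$ with $|\delta|\le\eta$.

*Step 1: choice of the drift.* Put

$$T=n-n^{1/2}\ell,\qquad D(t)=n\{G(t/T)-t/T\},\qquad \kappa(t)=\eta^2\ell^4+\frac1{T-t+\ell^2}.$$

Then $D(0)=D(T)=0$, $|D'|\le2\eta$ and $\kappa\le2\ell^{-2}$. Let $\chi$ denote truncation to $[-\eta,\eta]$. Apply Lemma 1 with

$$M=\lfloor1/(6\eta)\rfloor,\qquad b(t,v)=D'(t)-\chi\big(\kappa(t)\{v-D(t)\}\big).$$

The martingale $W$ has jumps of size at most $7\eta$, and $d\langle W\rangle\le21\eta^2dt$. The process $q=V-D$ solves $dq=-\chi(\kappa q)\,dt+dW$.

*Step 2: $V$ stays close to $D$.* The equation without truncation has the solution

$$\widetilde q(t)=\int_0^t\exp\Big(-\int_u^t\kappa\Big)\,dW(u).$$

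Using each of the two terms of $\kappa$ separately, we obtain

$$\int_0^t\exp\Big(-2\int_u^t\kappa\Big)du\le\min\Big(\frac1{\eta^2\ell^4},\,T-t+\ell^2\Big)\le\frac2{\kappa(t)}.$$

Consequently

$$E\,\widetilde q(t)^2\le42\eta^2/\kappa(t).\tag{5.3}$$

We use Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1). If a martingale starts from zero, has jumps bounded by $a$ and has predictable variation at most $v$, then its absolute value ever exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2ax)\}$.

For $j=1,\ldots,\lfloor T\rfloor$ and $j=T$, apply this to $\int_0^t\exp(-\int_u^j\kappa)\,dW(u)$, $t\le j$, with

$$a=7\eta,\qquad v=42\eta^2/\kappa(j),\qquad x=C\eta\{\ell/\kappa(j)\}^{1/2}.$$

Here $ax=o(v)$. On an interval of length one, $\kappa$ and $\exp(\int\kappa)$ vary by bounded factors. Hence, outside an event of probability $O(n^{-2})$,

$$|\widetilde q(t)|\le C\eta\{\ell/\kappa(t)\}^{1/2}\qquad\text{for all }t\le T.\tag{5.4}$$

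When (5.4) holds, $\kappa|\widetilde q|\le C\eta\ell^{-1/2}<\eta$. The truncation is then inactive, and $q=\widetilde q$ by uniqueness of solutions. Moreover $|q|\le C\ell^{-3/2}\le1/\ell$. Lemma 1(iii) gives

$$\sup_{t\le T}|N'(t)-N(t)-D(t)|\le\bar r_n\tag{5.5}$$

with probability $1-O(n^{-2})$. Since $V(T)=q(T)$, Lemma 1(iii) and (5.3) also give

$$P(N(T)\ne N'(T))\le C\eta\ell.\tag{5.6}$$

*Step 3: $N'$ is nearly a Poisson process.* The intensity $\lambda'$ of $N'$ differs from $\lambda=1+D'$ by $\chi(\kappa q)$. Both intensities lie in $[1/2,2]$. By Girsanov's theorem for counting processes, there is an equivalent probability measure under which $N'$ has the deterministic intensity $\lambda$ and is therefore a Poisson process (Brémaud, 1981, Chapters II and VI). The relative entropy of the original measure with respect to this one is

$$E\int_0^T\Big(\lambda'\log\frac{\lambda'}\lambda-\lambda'+\lambda\Big)dt\le2E\int_0^T\chi(\kappa q)^2dt\le C\eta^2\Big(1+\int_0^T\kappa\Big)\le Cn\eta^4\ell^4.$$

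We used (5.3), (5.4) and $n\eta^2\ge1$. By Pinsker's inequality, the law of $N'$ is within $Cn^{1/2}\eta^2\ell^2$, in total variation, of that of a Poisson process with intensity $\lambda$.

*Step 4: samples of size $n$.* Divide the jump times of $N$ and $N'$ by $T$. Complete each of the two configurations to $n$ points, using the initial terms of one common independent sequence of uniform variables. A configuration that already has more than $n$ points is replaced by a fresh uniform sample. The first configuration is then exactly an unordered sample of size $n$ from $F$.

We claim that the law of the second configuration is within $Cn^{1/2}\eta^2\ell^2$, in total variation, of that of an unordered sample from $G$. By Step 3 it suffices to prove this when $N'$ is Poisson with intensity $\lambda$. In that case $n-2n^{1/2}\ell\le N'(T)\le n$ with probability $1-O(n^{-1})$. Given $N'(T)=j\le n$, the configuration consists of $j$ independent points with density $p=1+(n/T)\delta$ and $n-j$ uniform points. Call its law $\Pi_j$.

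Take $j$ points from $p$ and one uniform point, in random order. Their density with respect to $j+1$ points from $p$ is $(j+1)^{-1}\sum_i1/p(x_i)$, which has variance at most $C\eta^2/(j+1)$. Thus $\|\Pi_j-\Pi_{j+1}\|_{TV}\le C\eta(j+1)^{-1/2}$. Summing, $\|\Pi_j-\Pi_n\|_{TV}\le C\eta\ell$ in the relevant range of $j$.

Also $|p-(1+\delta)|\le C\eta\ell n^{-1/2}$. By Pinsker's inequality, $\Pi_n$ is within $C\eta\ell$ of the law of a sample from $G$. Since $\eta\le n^{1/2}\eta^2$, the claim follows.

We may therefore couple the second configuration with a true sample from $G$, so that they differ with probability at most $Cn^{1/2}\eta^2\ell^2$. If they agree and $N(T)=N'(T)\le n$, the added points cancel. The difference of the two processes (1.2) at $x$ is then $N'(Tx)-N(Tx)-D(Tx)$. Now (5.5), (5.6) and $P(N(T)>n)=O(n^{-1})$ prove (2.1).

For Corollary 1, change $G$ outside $J$ so that it is proportional to $F$ on each of the two tails, keeping the mass of each tail. This does not alter $\mathcal L_n(G)$ on $J$. The modified $G$ satisfies $|dG/dF-1|\le Ce(G)$. Apply Theorem 1 with $\eta=\max\{Ce(G),n^{-1/2}\}$. ∎

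### 5.3 Proof of Theorem 2

Let $w=\lfloor(\log n)/6\rfloor$. Choose at least $cn/w$ disjoint subintervals of $J$, each of probability $w/n$. Under $\mathcal L_n(F)$ the increment of $Z$ over each of them is at least $-w$. A path with an increment of at most $-2w$ over one of them is therefore at distance at least $w/2$ from $Z$, and $w/2>r$ for large $n$.

The bootstrap process has such an increment if an interval contains exactly $2w$ observations, none of which is resampled. For a given interval this has probability

$$\binom n{2w}\Big(\frac wn\Big)^{2w}\Big(1-\frac wn\Big)^{n-2w}\Big(1-\frac{2w}n\Big)^n\sim\frac{e^{-3w}w^{2w}}{(2w)!}\ge e^{-5w}.$$

The same calculation shows that the probability for two given intervals is asymptotic to the square of this. The expected number of such intervals tends to infinity. By Chebyshev's inequality, one exists with probability tending to one.

For $n^{1/2}B\circ F$, an increment is at most $-2w$ with probability $e^{-(2+o(1))w}$. These events are pairwise negatively correlated, so the same conclusion holds. ∎

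### 5.4 Proof of Theorem 3

*The upper bound.* Taylor's formula and Bernstein's inequality on a fine grid give the standard bound

$$|F_n(0)-F(0)|+\sup_J|\widehat f-f|\le C(\log n/n)^{\beta/(2\beta+1)}$$

with probability $1-O(n^{-1})$, uniformly over $\mathcal F_\beta$. On this event and for large $n$, (3.1) is increasing with values in $(0,1)$. Corollary 1 gives the risk $O(n^{-\gamma}\log^3n)$.

For the lower bounds we compare two independent draws from a posterior distribution. Their dfs differ by a random walk, and we separate the two sampling laws by maximizing $Z$ over the ladder epochs of that walk.

*Step 1: the prior.* Let $m=\lceil n^{1/(2\beta+1)}\rceil$, $h=1/(2m)$ and $I_j=((j-1)h,jh]$. Let $\varphi$ be a smooth density supported in $(0,1)$. For $\theta\in\{-1,1\}^m$ put

$$f_\theta(x)=\tfrac13\,1_{[-1,2]}(x)+a_0h^\beta\sum_{j=1}^m\theta_j\{\varphi(x/h-j+1)-\varphi(x/h-m-j+1)\}.$$

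For a small fixed $a_0>0$, every $f_\theta$ belongs to $\mathcal F_\beta$ and lies between $1/6$ and $1/2$ on $J$. For $j\le m$,

$$nF_\theta(I_j)=nh/3+\theta_jd,\qquad d=a_0nh^{\beta+1}\asymp(nh)^{1/2}\to\infty.\tag{5.7}$$

Give $\theta$ the uniform prior, and let the data be a Poisson process with intensity $2nf_\theta$. Apply the given estimator to $n$ randomly chosen points of this process. These exist except with probability $e^{-cn}$, so it suffices to bound the resulting Bayes risk from below.

The restrictions of the data to the sets $I_j\cup I_{m+j}$ are independent, and the $j$th depends only on $\theta_j$. The Hellinger affinity of its two possible laws is $\exp\{-O(nh^{2\beta+1})\}\ge c$. The posterior is thus a product measure. The posterior probabilities $u_j$ of $\theta_j=1$ are independent and identically distributed (i.i.d.). Since $E\{u_j(1-u_j)\}^{1/2}$ is half the affinity,

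$$E\,u_j(1-u_j)\ge c.\tag{5.8}$$

Let $\theta'$ be a second posterior draw, independent of $\theta$ given the data. The pairs $(\theta_j,\theta_j')$ are i.i.d. The variables $\xi_j=(\theta_j'-\theta_j)/2\in\{0,\pm1\}$ are symmetric, and $P(\xi_j\ne0)\ge c$.

For (a)–(c) we restrict all paths to the points $jh$. This can only decrease $\pi_r$, and in finite dimension optimal couplings exist and can be chosen measurably. Let $\rho$ be the Bayes risk after this restriction.

Given the data, draw $\widehat Z\sim\widehat{\mathcal L}$ independently of $(\theta,\theta')$. Then attach $Z\sim\mathcal L_n(F_\theta)$ and $Z'\sim\mathcal L_n(F_{\theta'})$ to $\widehat Z$, independently and by optimal couplings. Given the data and $\widehat Z$, the events $\|Z-\widehat Z\|_\infty\le r$ and $\|Z'-\widehat Z\|_\infty\le r$ are independent and equally likely. By Jensen's inequality, $p=P(\|Z-Z'\|_\infty>2r)$ satisfies

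$$1-p\ge(1-\rho)^2.\tag{5.9}$$

*Step 2: a statistic.* Let $R$ be a positive integer with $R^2\le m$. From $I_1,\ldots,I_m$ form $B=\lfloor m/R^2\rfloor$ disjoint blocks of $R^2$ consecutive cells.

In a block with left endpoint $t_0$, let $\tau_k$ be the number of steps that the partial sums of its $\xi_j$ need to reach $k$. Put $t_k=t_0+h\tau_k$. Call the block *good* if $\tau_R\le R^2$. Define

$$\psi(z)=\frac1B\sum_{\text{good blocks}}\ \max_{0\le k\le R}\{z(t_k)-z(t_0)\}.$$

This functional depends on $(\theta,\theta')$ and satisfies $|\psi(z)-\psi(z')|\le2\|z-z'\|_\infty$.

*Step 3: its mean.* We show that, for large $n$ and uniformly in $R$,

$$\mu:=E\psi(Z')-E\psi(Z)\ge c_1\log R.\tag{5.10}$$

Fix a block and extend its pairs $(\theta_j,\theta_j')$ to an infinite i.i.d. sequence. The segments between successive $\tau_k$ are i.i.d., and goodness is a symmetric event in the first $R$ segments. Given that the block is good, the $R$ increments $Z(t_k)-Z(t_{k-1})$ are therefore exchangeable. The same holds for $Z'$.

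For partial sums $S_k$ of integrable exchangeable variables, the formula of Kac (1954) states that

$$E\max_{0\le k\le R}S_k=\sum_{k=1}^Rk^{-1}ES_k^+.$$

Put $A(v)=E\{\mathrm{Bin}(n,v)-nv\}^+$ and $v_k=F_\theta(t_k)-F_\theta(t_0)$. By (5.7) the corresponding quantity for $\theta'$ is $v_k'=v_k+2kd/n$. Hence

$$\mu=\sum_{k=1}^R\frac1k\,E\big[1(\text{good})\{A(v_k')-A(v_k)\}\big].\tag{5.11}$$

De Moivre's identity (see Diaconis & Zabell, 1991) and Stirling's formula give, for $1/n\le v\le1/4$,

$$A(v)=nv(1-v)\,P\{\mathrm{Bin}(n-1,v)=\lfloor nv\rfloor\}=\Big\{\frac{nv(1-v)}{2\pi}\Big\}^{1/2}+O\{(nv)^{-1/2}\}.$$

In a good block, $h/6\le v_k\le v_k'\le h\tau_k/2\le1/4$. Using (5.7) again, we find

$$A(v_k')-A(v_k)\ge c\,k\,\tau_k^{-1/2}-C(nh)^{-1/2}.\tag{5.12}$$

We have $P(\tau_k\le k^2)\ge c$ for all $k\ge1$. For large $k$ this follows from the Berry–Esseen theorem, and for bounded $k$ from $P(\xi_j=1)\ge c$. Since $k^2+(R-k)^2\le R^2$,

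$$E\big[1(\text{good})\,k\,\tau_k^{-1/2}\big]\ge P(\tau_k\le k^2)\,P\{\tau_R-\tau_k\le(R-k)^2\}\ge c.$$

Together with (5.11) and (5.12), this proves (5.10).

*Step 4: its fluctuations.* Given $(\theta,\theta')$, moving one of the $n$ sample points behind $Z$ changes $\psi(Z)$ by at most $2/B$. Also, $E\{\psi(Z)\mid\theta,\theta'\}$ is an average of $B$ independent variables, one for each block. Each of them lies in $[0,C(n/B)^{1/2}]$. This follows from Doob's inequality for the martingale $\{Z(t)-Z(t_0)\}/\{1-F_\theta(t)+F_\theta(t_0)\}$, because a block has probability at most $1/(4B)$.

Apply the bounded differences inequality conditionally, and Hoeffding's inequality to the conditional mean. Do the same for $Z'$. The centered variable $Y=\psi(Z')-\psi(Z)-\mu$ then satisfies

$$P(|Y|>t)\le C\exp(-ct^2B^2/n).$$

Outside an event of probability $p$ we have $Y\le4r-\mu$. Splitting $EY=0$ accordingly and integrating the tail bound, we obtain

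$$(\mu-4r)(1-p)\le C\,\frac{n^{1/2}}B\;p\,\{\log(e/p)\}^{1/2}.\tag{5.13}$$

*Step 5: parts (a), (b) and (c).* Suppose that $\beta\ge1/2$ and $r=o(\log n)$. Take $R=\lceil\exp\{(4r+1)/c_1\}\rceil$. Then $R=n^{o(1)}$, $\mu-4r\ge1$ and $n^{1/2}/B\le CR^2n^\gamma$. Thus (5.13) gives $p\ge n^{-\gamma-o(1)}$. If $\gamma=0$ and $r$ is fixed, it gives $p\ge c$. Since $\rho\ge p/2$ by (5.9), parts (a) and (b) follow.

Suppose that $\beta<1/2$. Take $R=\lfloor(mn^{-1/2})^{1/2}\rfloor$. Then $n^{1/2}/B\le2$ and $\mu\ge c_2\log n$ for some $c_2>0$. With $r=(c_2/8)\log n$, (5.9) and (5.13) give $(1-\rho)^2\le1-p\le C/\log n$. This proves (c).

*Step 6: part (d).* We return to paths on all of $J$ and may assume that $1/2<r<1$. Put

$$D=n(\widehat G-F_\theta),\qquad O=\{x\in(0,1):\operatorname{dist}(D(x),\mathbb Z)<1-r\}.$$

The set $O$ is open because $D$ is continuous. Suppose that samples from $\widehat G$ and $F_\theta$ give processes (1.2) at distance at most $r$. The difference of their counting functions is an integer within $r$ of $D$. On $O$ it must be the integer nearest to $D$, which is constant on each component of $O$. The two samples therefore coincide in $O$.

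For each $j\le m$, at least one of the two values of $\theta_j$ gives $n|\widehat G(I_j)-F_\theta(I_j)|\ge d$. Given the data, these events are independent, with probabilities at least $u_j(1-u_j)$. By (5.8) and Chebyshev's inequality, at least $cm$ of them occur with probability tending to one.

On each such cell the range of $D$ contains an interval of length $d$. The variation of $D$ over $O\cap I_j$ is then at least $2(1-r)(d-1)$. The variation over $O$ is thus at least $cmd\ge c(nm)^{1/2}$. By the Hahn decomposition there is a Borel set $O'\subset O$ with

$$n|\widehat G(O')-F_\theta(O')|\ge c(nm)^{1/2}.$$

Given the data and $\theta$, the two sample counts in $O'$ have variances at most $n/4$. Under any coupling they are therefore equal with probability $O(1/m)$. Hence the Bayes risk tends to one. ∎

### 5.5 Proof of Theorem 4

Write $J=[a,b]$ and $\epsilon_n=n^{-2/7}(\log n)^{1/2}$. By Corollary 1 it suffices to show that $e(\widehat F_{n,h,g})=O_P(\epsilon_n)$.

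We may restrict the bandwidths to $C^{-1}\le n^{1/7}h\le C$ and $h^3\le g\le h$. The stochastic bounds below follow from Bernstein's inequality. They hold uniformly in $x$, $h$ and $g$, because the sums concerned are Lipschitz in these arguments with constants polynomial in $n$, so that a grid of polynomial size suffices.

Choose a compact interval $U$ with $J$ in its interior, such that $f$ is positive and twice continuously differentiable near $U$. We split the sums defining $\widehat F_{n,h,g}'(x)$, $x\in J$, and $\widehat F_{n,h,g}(a)-F_n(a)$ according to whether $X_i\in U$.

*Observations outside $U$.* Choose $c$ with $k\ge c$ on $[-c,c]$, and cut the line into intervals of length $cg$. If one of them contains $\nu$ observations, then $\widehat f_g\ge c\nu/(ng)$ at each of these. That interval therefore contributes at most $g/c$ to $n^{-1}\sum1/\widehat f_g(X_i)$. Summing over the intervals gives the deterministic bound

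$$\sup_{x\in J}\ \frac1n\sum_{X_i\notin U}\frac1{(x-X_i)^2\,\widehat f_g(X_i)}\le C.$$

Now $k(v)\le C|v|^{-3}$ and $|K(v)-1(v\ge0)|\le Cv^{-2}$. Hence these observations contribute $O(h^2)$ to both sums.

*Observations in $U$.* The pilot estimator satisfies

$$\sup_U|\widehat f_g-f|=O_P\big\{h^2+(\log n/(nh^3))^{1/2}\big\}=O_P(\epsilon_n).$$

For $s$ in a compact subset of $(0,\infty)$, the function $sk(sv)$ and its first two derivatives in $s$ are $O\{(1+|v|)^{-6}\}$. Also

$$\sup_{x\in J}\frac1{nh}\sum_{X_i\in U}(1+|x-X_i|/h)^{-6}=O_P(1).$$

Replacing $\widehat f_g^{\,1/2}$ by $f^{1/2}$ therefore changes the sum for the density by $O_P(\epsilon_n)$. The resulting sum differs from its mean by $O_P\{(\log n/(nh))^{1/2}\}$. That mean is

$$\int_{x-hv\in U}f^{3/2}(x-hv)\,k\{vf^{1/2}(x-hv)\}\,dv=f(x)+O(h^2),$$

since the term that is linear in $h$ is odd in $v$.

For $\widehat F_{n,h,g}(a)-F_n(a)$ we argue in the same way with $K(sv)-1(v\ge0)$. This function is odd in $v\ne0$, and both it and its derivative in $s$ are $O\{(1+|v|)^{-5}\}$. Replacing the pilot costs $O_P(\epsilon_n)$, the fluctuation about the mean is $O_P\{(\log n/n)^{1/2}\}$, and the mean is $O(h^2)$. Finally, $F_n(a)-F(a)=O_P(n^{-1/2})$. ∎
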